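# Stochastic Appointment Scheduling with Waiting Time Guarantees: Tight Bounds on the Value of Sequencing

Claude

*Autonomous unpublished manuscript*

**Abstract.** ***Problem definition:*** Waiting time guarantees that must hold in every scenario admit simple sequencing rules, but they are conservative. We study how to sequence customers when the guarantee limits the mean or a tail probability of each waiting time. Service times are independent and bounded but otherwise arbitrary, which allows individual no-show probabilities. The objective is expected idle time. ***Methodology/results:*** Our bounds hold up to an additive term of the order of the longest service time or guarantee, incurred once per distinct guarantee. Under a common mean guarantee, *every* sequence, scheduled as early as possible, is within a factor of 2 of the optimum. This factor is tight even for Smallest-Variance-First. With $k$ distinct mean guarantees, sorting by guarantee is within a factor of $2k$, and so is an explicit sum of per-customer prices. Estimating the optimum within $k^{1-\delta}$ is $\mathcal{NP}$-hard when the number of customers of each type is given in binary. Under a common chance guarantee with violation probability at most $1/8$, every sequence is within a constant factor of the optimum once its waiting time threshold is multiplied by more than $1.691\ldots$. No multiplier below this number suffices. ***Managerial implications:*** In long sessions with a common mean guarantee, providers can book customers in the order of their requests and lose at most a factor of 2 in idle time. Larger gains from sequencing under mean guarantees require differentiated guarantees.

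## 1. Introduction

Customers judge an appointment system by their own wait. A schedule that minimizes a weighted sum of waiting and idle times can perform well in total and still treat some customers poorly. Bauerhenne, Kolisch, and Schulz (2024) therefore give each customer a waiting time guarantee and minimize only the provider's cost. For interval uncertainty, constant idle time costs, and zero no-shows, they show that a variant of the Smallest-Variance-First (SVF) rule is optimal.

Their guarantee must hold even if all customers need their longest service time, so long sessions accumulate considerable idle time. They name chance constraints and individual no-show predictions as directions for further work, and they caution that sequencing rules may be hard to obtain there. Indeed, sequencing under stochastic service times is regarded as one of the main difficulties of the field (Ahmadi-Javid et al. 2017).

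This paper determines what a stochastic waiting time guarantee costs and how much of that cost sequencing can avoid. We assume only that service times are independent and bounded. Let $\mathrm{OPT}$ be the least expected idle time over all sequences and appointment times. Let $\Delta$ be the larger of the longest possible service time and the largest guarantee. We make three contributions.

**The Price of a Mean Guarantee.** We assign each customer an explicit price that depends only on that customer's distribution and guarantee. Under a common limit on expected waiting times, the idle time of every sequence, scheduled as early as possible, is at most the sum of these prices. That sum is at most $2\,\mathrm{OPT}+3\Delta$. The factor 2 is tight, and SVF approaches it.

**Differentiated Guarantees.** With $k$ distinct mean guarantees, serving the stricter guarantees first costs at most $2k\,\mathrm{OPT}+3k\Delta$. For instances given by customer types and their multiplicities, no polynomial-time algorithm estimates the optimum within a factor of $k^{1-\delta}$ for any $\delta>0$, unless $\mathcal P=\mathcal{NP}$.

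**A Threshold for Chance Guarantees.** Suppose each customer may wait longer than $W$ with probability at most $\varepsilon\le 1/8$. Every sequence can meet the threshold $4W$ with idle time at most $3.3\,\mathrm{OPT}+21\Delta$. More generally, a constant factor for all sequences at threshold $\rho W$ holds if $\rho>1.691\ldots$ and fails if $\rho<1.691\ldots$. This number is the harmonic constant from bin packing.

Section 2 discusses related work. Section 3 presents the model and its complexity, Section 4 states the sequencing results, and Section 5 concludes. The Appendix contains the proofs.

## 2. Literature Review

Two streams of research are closest to this paper. Section 2.1 covers individual waiting time constraints, and Section 2.2 covers performance bounds for sequencing rules.

### 2.1. Waiting Time Guarantees

Benjaafar et al. (2023) give each customer the earliest appointment that keeps the expected wait below a threshold, and they characterize the resulting interappointment times. Bendavid et al. (2018) schedule a given sequence under a bound on each probability of delay. Bauerhenne et al. (2024) treat worst-case guarantees and call the earliest-time policy the ASAP rule. Caserta et al. (2026) choose individual reliability levels by mixed-integer programming.

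The closest model is that of Zhou et al. (2021), who minimize the expected length of a surgical session subject to a cap on each expected wait. According to the account in Caserta et al. (2026), on which we rely here, they obtain a closed-form, moment-based error bound for a simple sequencing rule. Means and variances, however, do not determine the optimal idle time up to any constant factor (see Remark 3).

### 2.2. Performance Bounds for Sequencing Rules

For weighted sum objectives, SVF is optimal under a mild condition when only marginal moments are known (Mak et al. 2015). It need not be optimal for independent service times (Kong et al. 2016). De Kemp et al. (2021) prove constant approximation ratios for SVF under an ordering assumption on the distributions. Their ratios, unlike ours, have no additive term. In a deterministic model of mixed-criticality scheduling, Novak et al. (2016) show that sorting by criticality approximates the makespan within the number of criticality levels. Our factor $2k$ is similar in spirit.

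### 2.3. Our Contribution

We compare with the jointly optimal sequence and schedule, impose no ordering or shape condition on the distributions, and measure the loss in idle time. A ratio for idle time is stronger than the same ratio for session length, which includes the unavoidable work. To our knowledge, Theorems 1–4 are new.

Several tools come from earlier work. Our price is based on the monotone mean-variance functional of Maccheroni et al. (2009), an optimized certainty equivalent in the sense of Ben-Tal and Teboulle (2007). Quadratic and exponential bounds for queues go back to Kingman (1962, 1964). The first-passage argument follows Hoffmann-Jørgensen (1974). Treating ordinary and exceptional parts of a random variable separately is an idea of Kleinberg et al. (2000), and harmonic weights come from Lee and Lee (1985).

## 3. Stochastic Appointment Scheduling with Waiting Time Guarantees

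### 3.1. Mathematical Model

A single provider serves customers $j\in[n]:=\{1,\dots,n\}$. The service times $p_j$ are independent, take values in $[0,D]$, and have means $\mu_j$. A no-show is a service time of zero. We write $x^+=\max\{x,0\}$ and $x^-=(-x)^+$.

We choose a sequence $\pi$ and deterministic appointment times $A_1,\dots,A_n\ge0$. With customers numbered in order of service, completion and waiting times are
$$C_0=0,\qquad C_i=\max\{A_i,C_{i-1}\}+p_i,\qquad w_i=(C_{i-1}-A_i)^+ .$$
Since $w_i$ is independent of $p_i$, conditioning on the attendance of customer $i$ does not change its distribution. We consider two kinds of guarantees:

- A **mean guarantee** $W_j>0$ requires $\mathbb E w_j\le W_j$.
- A **chance guarantee** $(W,\varepsilon)$, with $W>0$ and $0<\varepsilon<1$, requires $\mathbb P(w_j>W)\le\varepsilon$.

The objective is the expected idle time $I=\mathbb E C_n-\sum_j\mu_j$, and $\mathrm{OPT}$ is its minimum. Every schedule satisfies
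$$\max_i A_i-\sum_j\mu_j\ \le\ I\ \le\ \max_i A_i. \tag{1}$$
Throughout, $\Delta$ is the maximum of $D$ and the values $W_j$ or $W$.

**Remark 1.** An additive term of order $\Delta$ is unavoidable when sequences are compared. Take one deterministic customer and one whose service time is $0$ or $D$ with equal probability. Under a mean guarantee $W<D/2$, the two sequences have least idle times $0$ and $D/2-W$.

**Remark 2.** Suppose idle time up to a horizon $L$ costs 1 per unit and overtime costs $c_o$. The expected cost is then $L-\sum_j\mu_j+(1+c_o)\mathbb E(C_n-L)^+$. It is at least $I$. It also lies between the cost of booking everyone at time 0 and that cost plus $(1+c_o)I$. Hence $I\le\alpha\,\mathrm{OPT}+\beta$ gives a cost within a factor of $1+(1+c_o)\alpha$ of the minimum, plus $(1+c_o)\beta$.

### 3.2. Complexity Analysis

A *case mix* lists $k$ customer types. Each type has a finitely supported rational service time distribution, a rational mean guarantee, and a number of customers written in binary.

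**Theorem 1 (Hardness of Approximation).** *Let $\delta>0$. Unless $\mathcal P=\mathcal{NP}$, no polynomial-time algorithm computes for every case mix a number $V$ with*
$$\mathrm{OPT}\le V\le k^{1-\delta}\,\mathrm{OPT}+k^2\Delta .$$

The idea is that a strict guarantee forces a gap before the appointment. More tolerant customers can fill this gap if their overruns do not endanger the strict guarantee. Service time distributions can encode an arbitrary graph of such conflicts, so that sharing gaps amounts to coloring the graph. The reduction relies on the binary encoding of the multiplicities.

## 4. Scheduling and Sequencing

Table 1 summarizes the results. Section 4.1 settles the appointment times, and Sections 4.2 and 4.3 address the sequence.

**Table 1. Guarantees, Sequencing Rules, and Bounds**

| Guarantee | Sequence | Idle time at most | Limit |
|---|---|---|---|
| Common mean | Any | $2\,\mathrm{OPT}+3\Delta$ | Factor 2 is tight |
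| $k$ distinct means | Strictest first | $2k\,\mathrm{OPT}+3k\Delta$ | $k^{1-\delta}$ is hard for case mixes |
| Common chance, $\varepsilon\le1/8$ | Any, at threshold $\rho W$ with $\rho>1.691\ldots$ | $K_\rho(\mathrm{OPT}+\Delta)$ | Fails for $\rho<1.691\ldots$ |

### 4.1. Optimal Appointment Times for a Given Sequence

It is convenient to allow negative appointment times. Replacing them by 0 changes no completion time and increases no wait. The ASAP rule chooses each $A_i$ in turn as the smallest real number that meets the guarantee of customer $i$. The following observation is familiar from the work in Section 2.1.

**Lemma 1 (Optimal Appointment Times).** *For a fixed sequence, among all appointment times that meet the guarantees, ASAP minimizes every $A_i$ and, in every realization, every $C_i$.*

We write $I_\pi$ for the expected idle time of sequence $\pi$ under ASAP.

### 4.2. Sequencing under Mean Guarantees

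For a bounded random variable $Z$ and $W>0$, define
$$F_W(Z)=\min_{t\in\mathbb R}\left\{t+\frac{\mathbb E[((Z-t)^+)^2]+W^2}{2W}\right\}. \tag{2}$$
The *price* of customer $j$ is $r_j=F_{W_j}(p_j)-\mu_j$. Let $R=\sum_j r_j$.

**Theorem 2 (Price of Mean Guarantees).** *Let the service times be independent with values in $[0,D]$, and let the mean guarantees take $k$ distinct values. Every sequence $\pi$ in non-decreasing order of guarantees satisfies*
$$\mathrm{OPT}\ \le\ I_\pi\ \le\ R\ \le\ k\,(2\,\mathrm{OPT}+3\Delta).$$
*In particular, under a common guarantee, $I_\pi\le2\,\mathrm{OPT}+3\Delta$ for every sequence $\pi$.*

The key observation is that the minimizer in (2) for $Z=C_{i-1}$ is exactly the ASAP appointment time. The idle time that ASAP inserts therefore leaves $F_W$ unchanged, and serving customer $i$ raises it by at most $\mu_i+r_i$. In the other direction, we charge each price to twice the idle time that follows the customer, up to a telescoping term.

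Under a common guarantee, ASAP can be run online in the order of requests. It then needs no information about later customers, yet Theorem 2 compares it with a planner who knows and reorders all of them. Sorting by variance does not improve the worst case.

**Theorem 3 (Tightness).** *For all $\delta,K>0$, there is an instance with a common mean guarantee and two service time distributions in which the SVF sequence has $I_\pi\ge(2-\delta)\,\mathrm{OPT}+K\Delta$.*

**Remark 3.** Taking $t=\mu_j-W_j$ in (2) gives the Kingman-type bound $r_j\le\operatorname{Var}(p_j)/(2W_j)$, with equality if $p_j\ge\mu_j-W_j$ almost surely. In general the price can be far smaller. A sufficiently rare overrun with variance 1 has price $1/(2W_j)$. A fair choice between 0 and 2 also has variance 1, but its price is at most 1. Adding constants equalizes the means without changing the prices.

**Remark 4.** For finite rational distributions, $R$ is computable in polynomial time, also for a case mix. If the customers are listed individually, a feasible schedule with idle time at most $R+2\Delta$ is computable in polynomial time as well (see Appendix A.2).

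### 4.3. Sequencing under a Common Chance Guarantee

Under a chance guarantee, overruns of different sizes can combine to exceed a threshold that each size alone rarely exceeds. The extent of this effect is measured by
$$h=\sup\Big\{\sum_{i=1}^{\nu}\frac1{m_i-1}\ :\ \nu\ge1,\ \text{integers } m_i\ge2,\ \sum_{i=1}^{\nu}\frac1{m_i}<1\Big\}. \tag{3}$$
It is known that $h=1+\frac12+\frac16+\frac1{42}+\cdots=1.691\ldots$ (Lee and Lee 1985). Our proofs use only definition (3). We now show the guarantee as an argument of $I_\pi$ and $\mathrm{OPT}$.

**Theorem 4 (Threshold for Chance Guarantees).** *Let the service times be independent with values in $[0,D]$, let $0<\varepsilon\le1/8$, and let $\Delta=\max\{D,W\}$.*

*(a) Every sequence $\pi$ satisfies $I_\pi(4W,\varepsilon)\le3.3\,\mathrm{OPT}(W,\varepsilon)+21\Delta$.*

*(b) For every $\rho>h$, there is a constant $K_\rho$, depending only on $\rho$, such that every sequence $\pi$ satisfies*
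$$I_\pi(\rho W,\varepsilon)\le K_\rho\,\big(\mathrm{OPT}(W,\varepsilon)+\Delta\big).$$

*(c) For $0<\rho<h$, no such constant exists.*

The violation probability is the same on both sides, and the constants do not depend on it. The number $h$ arises as follows. It takes $m$ overruns of size $W/(m-1)$ to exceed $W$. A schedule that keeps such customers together can therefore tolerate these overruns at a rate of about $\varepsilon^{1/m}$. A sequence that mixes sizes sees one overrun of each size $W/(m_i-1)$ with probability about $\varepsilon^{\sum_i1/m_i}$. It must accommodate this event whenever $\sum_i1/m_i<1$. Part (b) shows that no other distributions produce a worse obstruction.

## 5. Conclusion

For independent bounded service times, the idle time caused by a common mean guarantee is a sum of individual prices, up to a factor of 2 and an additive term. This holds in every sequence. Differentiated mean guarantees create room for larger gains, but for case mixes the optimum is as hard to approximate as a chromatic number, up to a logarithmic factor. Under a common chance guarantee with $\varepsilon\le1/8$, sequencing can save an unbounded factor. Relaxing the threshold by a factor above $1.691\ldots$ reduces the saving to a constant factor.

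We leave three questions open. The first is whether a simple rule beats the factor 2 under a common mean guarantee. The second is the approximability of differentiated guarantees when customers are listed individually. The third is the boundary case $\rho=h$ in Theorem 4.

## References

Ahmadi-Javid A, Jalali Z, Klassen KJ (2017) Outpatient appointment systems in healthcare: A review of optimization studies. *European Journal of Operational Research* 258(1):3–34.

Bauerhenne C, Kolisch R, Schulz AS (2024) Robust appointment scheduling with waiting time guarantees. arXiv:2402.12561.

Ben-Tal A, Teboulle M (2007) An old-new concept of convex risk measures: The optimized certainty equivalent. *Mathematical Finance* 17(3):449–476.

Bendavid I, Marmor YN, Shnits B (2018) Developing an optimal appointment scheduling for systems with rigid standby time under pre-determined quality of service. *Flexible Services and Manufacturing Journal* 30(1):54–77.

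Benjaafar S, Chen D, Wang R, Yan Z (2023) Appointment scheduling under a service-level constraint. *Manufacturing & Service Operations Management* 25(1):70–87.

Caserta M, García Romero A, Vaquero M (2026) A robust chance constrained approach to surgery scheduling. arXiv:2608.03931.

de Kemp MA, Mandjes M, Olver N (2021) Performance of the smallest-variance-first rule in appointment sequencing. *Operations Research* 69(6):1909–1935.

Feige U (2006) On sums of independent random variables with unbounded variance and estimating the average degree in a graph. *SIAM Journal on Computing* 35(4):964–984.

Hoffmann-Jørgensen J (1974) Sums of independent Banach space valued random variables. *Studia Mathematica* 52:159–186.

Kingman JFC (1962) Some inequalities for the queue GI/G/1. *Biometrika* 49:315–324.

Kingman JFC (1964) A martingale inequality in the theory of queues. *Proceedings of the Cambridge Philosophical Society* 60:359–361.

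Kleinberg J, Rabani Y, Tardos É (2000) Allocating bandwidth for bursty connections. *SIAM Journal on Computing* 30(1):191–217.

Kong Q, Lee CY, Teo CP, Zheng Z (2016) Appointment sequencing: Why the smallest-variance-first rule may not be optimal. *European Journal of Operational Research* 255(3):809–821.

Lee CC, Lee DT (1985) A simple on-line bin-packing algorithm. *Journal of the ACM* 32(3):562–572.

Lovász L (1975) On the ratio of optimal integral and fractional covers. *Discrete Mathematics* 13(4):383–390.

Maccheroni F, Marinacci M, Rustichini A, Taboga M (2009) Portfolio selection with monotone mean-variance preferences. *Mathematical Finance* 19(3):487–521.

Mak HY, Rong Y, Zhang J (2015) Appointment scheduling with limited distributional information. *Management Science* 61(2):316–334.

Novak A, Sucha P, Hanzalek Z (2016) On solving non-preemptive mixed-criticality match-up scheduling problem with two and three criticality levels. arXiv:1610.07384.

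Rockafellar RT, Uryasev S (2000) Optimization of conditional value-at-risk. *Journal of Risk* 2(3):21–41.

Zhou Y, Parlar M, Verter V, Fraser S (2021) Surgical scheduling with constrained patient waiting times. *Production and Operations Management* 30(9):3253–3271.

Zuckerman D (2007) Linear degree extractors and the inapproximability of Max Clique and Chromatic Number. *Theory of Computing* 3:103–128.

## Appendix A. Proofs

The proofs appear in logical order. We begin with facts about waiting times, then treat mean guarantees and chance guarantees, and end with the hardness result.

### A.1. Waiting Times under ASAP

*Proof of Lemma 1.* Mark ASAP quantities by a star, and let $A$ be feasible. Suppose $C^*_{i-1}\le C_{i-1}$ in every realization. Then $A_i$ also meets the guarantee against $C^*_{i-1}$. Hence $A_i^*\le A_i$ and $C_i^*\le C_i$, and the claim follows by induction. □

The *queue with increments* $y_0,y_1,\dots$ is defined by $w_0=0$ and $w_{i+1}=(w_i+y_i)^+$. Thus $w_i$ is the largest suffix sum $y_l+\dots+y_{i-1}$, including the empty sum 0.

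**Lemma 2 (First Passage).** *Let the increments be independent and at most $b\ge0$. For $i\ge1$ and $x,t\ge0$,*
$$\mathbb E(w_i-x)^+\le\mathbb P(w_i>x)\,\big(b+\max_{l<i}\mathbb Ew_l\big),$$
$$\mathbb P(w_i>x+b+t)\le\mathbb P(w_i>x)\,\max_{l<i}\mathbb P(w_l>t).$$

*Proof.* On the event $w_i>x$, let $l$ be the largest index with $y_l+\dots+y_{i-1}>x$. Then $w_i=w_l+y_l+\dots+y_{i-1}\le w_l+x+b$. The event that this index equals $l$ depends only on $y_l,\dots,y_{i-1}$, so it is independent of $w_l$. Summing over $l$ gives both claims. □

Consider ASAP under a common guarantee of either kind, and append a dummy appointment $n+1$ with the same guarantee. We have $A_1=-W$. Call $a_i=A_{i+1}-A_i$ the *allowance* of customer $i$. From $C_i\ge C_{i-1}$ we get $a_i\ge0$, and from $C_i-(A_i+D)\le w_i$ we get $a_i\le D$.

The waiting times form the queue with increments $y_0=W$ and $y_i=p_i-a_i$, all of which are at most $\Delta$. Since $C_n\ge A_n$,
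$$\sum_{j=1}^n(a_j-\mu_j)\le I+2\Delta. \tag{4}$$

Under a mean guarantee, $\mathbb Ew_i=W$ for all $i\ge1$. Lemma 2 gives
$$\mathbb Ew_i^2=2\int_0^\infty\mathbb E(w_i-x)^+\,dx\le2W(\Delta+W)\le4W\Delta. \tag{5}$$

Under a chance guarantee with $\varepsilon\le1/8$, let $\bar w=\max_i\mathbb Ew_i$. Lemma 2 gives $\mathbb E(w_i-W)^+\le\varepsilon(\Delta+\bar w)$, so $\bar w\le W+\varepsilon(\Delta+\bar w)$. Therefore
$$\mathbb Ew_i\le\tfrac97\Delta,\qquad\mathbb E(w_i-W)^+\le3\varepsilon\Delta. \tag{6}$$

### A.2. Mean Guarantees

**Lemma 3.** *Let $Z$ and $X$ be bounded and independent, and let $t^*$ be the unique solution of $\mathbb E(Z-t^*)^+=W$.*

*(i) $F_W(\max\{t^*,Z\})=F_W(Z)$.*

*(ii) $F_W(Z)$ is non-increasing in $W$, is monotone in $Z$, and satisfies $\mathbb EZ\le F_W(Z)\le\sup Z$. For constants $c$, $F_W(Z+c)=F_W(Z)+c$.*

*(iii) $F_W(Z+X)\le F_W(Z)+F_W(X)$.*

*Proof.* The objective in (2) is convex with derivative $1-\mathbb E(Z-t)^+/W$, so $t^*$ is its minimizer. Replacing $Z$ by $\max\{t^*,Z\}$ does not change $(Z-t^*)^+$. This proves (i).

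For $q\ge0$ and real $x$, we have $qx\le(x^+)^2/(2W)+Wq^2/2$, with equality at $q=x^+/W$. Taking $x=Z-t^*$ yields
$$F_W(Z)=\max\Big\{\mathbb E[qZ]-\tfrac W2\operatorname{Var}q\ :\ q\ge0\text{ a bounded random variable},\ \mathbb Eq=1\Big\}. \tag{7}$$
This implies (ii).

For (iii), let $q$ attain (7) for $Z+X$. Put $q_1=\mathbb E[q\mid Z]$ and $q_2=\mathbb E[q\mid X]$. By independence, $q_1-1$ and $q_2-1$ are projections of $q-1$ onto orthogonal subspaces. Hence $\operatorname{Var}q\ge\operatorname{Var}q_1+\operatorname{Var}q_2$. Also $\mathbb E[q(Z+X)]=\mathbb E[q_1Z]+\mathbb E[q_2X]$. Applying (7) to $Z$ and to $X$ completes the proof. □

**Lemma 4.** *Let $w\ge0$ be bounded with $\mathbb Ew=W$. For every real $y$,*
$$((y+W)^+)^2-W^2\ \le\ \mathbb E\big[((w+y)^+)^2-w^2+2W(w+y)^-\big].$$

*Proof.* Let $e=(w+y)^-$, so that $0\le e\le y^-$. The right-hand side equals
$$2Wy+y^2+\mathbb E[e(2W-e)].$$
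If $y\ge-2W$, the last term is non-negative, and the expression is at least $(y+W)^2-W^2$. If $y<-2W$, the concave function $e(2W-e)$ is minimized on $[0,-y]$ at $e=-y$. The expression is then at least 0, while the left-hand side equals $-W^2$. □

*Proof of Theorem 2.*

*Upper bound.* Number the customers as in $\pi$, so that $W_1\le\dots\le W_n$. ASAP chooses $A_i$ with $\mathbb E(C_{i-1}-A_i)^+=W_i$. By Lemma 3(iii) and (i),
$$F_{W_i}(C_i)\le F_{W_i}(\max\{A_i,C_{i-1}\})+F_{W_i}(p_i)=F_{W_i}(C_{i-1})+\mu_i+r_i .$$
We have $F_{W_1}(C_0)=0$, and $F_{W_i}(C_{i-1})\le F_{W_{i-1}}(C_{i-1})$ for $i\ge2$. Thus $\mathbb EC_n\le F_{W_n}(C_n)\le\sum_j\mu_j+R$, which gives $I_\pi\le R$.

*Lower bound for a common guarantee.* Consider ASAP for an optimal sequence. The idle time between customers $i$ and $i+1$ is $e_i=(w_i+y_i)^-$. Since $w_{i+1}=w_i+y_i+e_i$ and both waits have mean $W$, we have $\mathbb Ee_i=-\mathbb Ey_i$. Take $t=-W$ in (2) and apply Lemma 4 conditionally on $y_i$, which is independent of $w_i$. This gives
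$$r_i=F_W(y_i)-\mathbb Ey_i\ \le\ \frac{\mathbb Ew_{i+1}^2-\mathbb Ew_i^2}{2W}+2\,\mathbb Ee_i .$$
Sum over $i<n$, and use $\sum_{i<n}\mathbb Ee_i=\mathrm{OPT}$, the bound (5), and $r_n\le D$. We obtain $R\le2\,\mathrm{OPT}+3\Delta$.

*Lower bound for $k$ guarantees.* Let $S$ be the set of customers with one particular guarantee. It suffices to show that $S$ alone has a feasible schedule with idle time at most $\mathrm{OPT}$. The previous step then gives $\sum_{j\in S}r_j\le2\,\mathrm{OPT}+3\Delta$, and we sum over the $k$ sets.

In an optimal schedule, replace $p_j$ by $\mu_j$ for all $j\notin S$. Completion and waiting times are convex in the service times. By independence and Jensen's inequality, their expectations do not increase. Denote the new completion times by $\tilde C_i$, and let $M_i=\sum_{j\le i,\,j\notin S}\mu_j$.

Now delete the customers outside $S$ and book each $i\in S$ at $A_i-M_i$. By induction on $i$, the customers in $S\cap[i]$ finish by time $\tilde C_i-M_i$. Hence neither their waits nor the idle time increase. □

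*Proof of Remark 4.* The minimizer in (2) solves a piecewise linear equation, which gives $R$. For the schedule, round all service times up to multiples of $\Delta/n$. Run ASAP in order of guarantees, rounding each appointment time up to the same grid. Completion times then take at most $n^2+1$ values, so their distributions can be computed by convolution. By Lemma 3(ii), each step of the upper bound above loses at most $2\Delta/n$. Returning to the original service times increases no wait or completion time. □

*Proof of Theorem 3.* Let $M\ge4$ be an integer and $\eta=2M^{-4}$. There are $N$ *long* customers, with service time $M$ with probability $\eta$, and $N$ *short* customers, with service time 1 with probability $1/M$. Service times are 0 otherwise. Put $m=1/M+\eta M$ and
$$W=\frac{\eta M^2}{2(1-m)}+\eta M=M^{-2}\,(1+O(1/M)).$$

First book one long and one short customer, in this order, at each time $t=0,\dots,N-1$. Let $\xi$ be the work of the pair at time $t$, and let $v_t$ be the wait of its long customer. Then $v_{t+1}=(v_t+\xi-1)^+$, $\mathbb E\xi=m$, and
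$$\mathbb E[\xi(\xi-1)]=\eta M(M-1)+2\eta\le\eta M^2 .$$
By integrality, $v_{t+1}(v_{t+1}+1)=(v_t+\xi-1)(v_t+\xi)$. Therefore
$$\mathbb E[v_{t+1}(v_{t+1}+1)]-\mathbb E[v_t(v_t+1)]=\mathbb E[\xi(\xi-1)]-2(1-m)\,\mathbb Ev_t .$$
An initially empty queue with i.i.d. increments is stochastically increasing, so the left-hand side is non-negative. Hence $\mathbb Ev_t\le\eta M^2/(2(1-m))$. The short customer waits $\eta M$ longer in expectation. The schedule is feasible, and $\mathrm{OPT}\le N$ by (1).

SVF serves all long customers first. For $w\ge0$, we have $((w+y)^+)^2-w^2\ge(y^+)^2-2wy^-$. For a long customer, $y_i^-\le a_i$, and so
$$\mathbb Ew_{i+1}^2-\mathbb Ew_i^2\ge\eta M^2-2(\eta M+W)\,a_i .$$
By (5), the allowances of the long customers sum to at least $N(1-O(1/M))-2\Delta$. For a short customer, $W\ge\mathbb E(p_i-a_i)^+\ge(1-a_i)/M$, so $a_i\ge1-O(1/M)$. Now (4) gives $I_\pi\ge2N(1-O(1/M))-4\Delta$. Since $\Delta=M$, the claim follows by choosing first $M$ and then $N$ large. □

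### A.3. Chance Guarantees

Scale time so that $W=1$, and hence $\Delta\ge1$. Fix an optimal sequence with its ASAP allowances $a_j$ and increments $y_j=p_j-a_j$. These quantities stay attached to customer $j$ when the order changes. Write $\mathrm{OPT}=\mathrm{OPT}(1,\varepsilon)$ and define
$$z_j=\min\{y_j,1\},\qquad H_j=y_j-z_j,\qquad J=\tfrac87(\mathrm{OPT}+5\Delta).$$

**Lemma 5.** *(i) $\sum_j\mathbb EH_j\le\varepsilon J$ and $-\sum_j\mathbb Ez_j\le J$.*

*(ii) If $B$ is a set of consecutive customers in the optimal sequence, $\theta>0$, and $\varepsilon e^{2\theta}\le1/2$, then $\mathbb E\exp(\theta\sum_{j\in B}z_j)\le2e^\theta$.*

*(iii) Let $1\le\rho\le4$, and let $b_j$ be real numbers. Suppose the queue with increments $z_j-b_j$, taken in the order $\pi$, exceeds $\rho$ with probability at most $\varepsilon/2$ at each position. Then*
$$I_\pi(\rho,\varepsilon)\le\mathrm{OPT}+2J+\sum_jb_j+\tfrac{50}7\Delta .$$

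*Proof.* (i) Under ASAP, $\mathbb P(w_i>1)\le\varepsilon\le\mathbb P(w_i\ge1)$. So there is a function $g_i\in[0,1]$ of $w_i$ that equals 1 when $w_i>1$, equals 0 when $w_i<1$, and has mean $\varepsilon$. It is a subgradient of $x\mapsto(x-1)^+$ at $w_i$. Hence
$$(w_{i+1}-1)^+=H_i+(w_i+z_i-1)^+\ge H_i+(w_i-1)^++g_iz_i .$$
Take expectations, sum, and use independence and (6). This gives $\sum_j\mathbb EH_j+\varepsilon\sum_j\mathbb Ez_j\le3\varepsilon\Delta$. By (4), we also have $-\sum_j\mathbb Ez_j\le\mathrm{OPT}+2\Delta+\sum_j\mathbb EH_j$. Together these yield $(1-\varepsilon)\sum_j\mathbb EH_j\le\varepsilon(\mathrm{OPT}+5\Delta)$, and both claims follow.

(ii) The queue $w'$ with increments $1,z_1,\dots,z_n$ satisfies $w'_i\le w_i$. Lemma 2 with $x=b=1$ gives $\mathbb P(w_i'>2m-1)\le\varepsilon^m$ for all integers $m\ge0$. Thus
$$\mathbb Ee^{\theta w_i'}\le\sum_{m\ge0}e^{\theta(2m+1)}\varepsilon^m\le2e^\theta .$$
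The sum over $B$ is at most the value of $w'$ just after $B$.

(iii) First schedule the service times $H_j$ alone in the order $\pi$, including the dummy appointment. Book each at the earliest time for which the probability of a positive wait is at most $\varepsilon/2$. Call the allowances $a_j^H$.

Let $G(Z)=\min_t\{t+\frac2\varepsilon\mathbb E(Z-t)^+\}$, the conditional value-at-risk of Rockafellar and Uryasev (2000). The smallest $t$ with $\mathbb P(Z>t)\le\varepsilon/2$ is a minimizer, and for this $t$ we have $t\le G(Z)=G(\max\{t,Z\})$. Also $G(0)=0$ and $G(Z+H_j)\le G(Z)+\frac2\varepsilon\mathbb EH_j$. Applying these facts along the completion times gives $\sum_ja_j^H\le\frac2\varepsilon\sum_j\mathbb EH_j\le2J$.

Now schedule the original customers in the order $\pi$, starting at time 0, with allowances $a_j+b_j+a_j^H$. The increments are $(z_j-b_j)+(H_j-a_j^H)$. Each wait is at most the sum of the two corresponding queues, so it exceeds $\rho$ with probability at most $\varepsilon$.

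By Lemma 1, ASAP places the dummy no later than $\sum_j(a_j+b_j)+2J$. By (6) for the threshold $\rho$, the expected wait of the dummy is at most $\frac{36}7\Delta$. Since $C_n\le A_{n+1}+w_{n+1}$, the claim follows from (4). □

We use Ville's inequality in the following form. If $v_1,v_2,\dots$ are independent with $\mathbb Ee^{v_j}\le1$, then the probability that some partial sum reaches $x>0$ is at most $e^{-x}$. We apply it backward from a fixed position, so that it controls suffix sums.

*Proof of Theorem 4(a).* Choose $\theta$ with $e^{2\theta}=1/(2\varepsilon)$, so that $\theta\ge\ln2$. Let $b_j=\theta^{-1}\ln\mathbb Ee^{\theta z_j}$. By Lemma 5(ii), $\sum_jb_j\le2$. By Ville's inequality, the queue with increments $z_j-b_j$, in any order, exceeds 4 with probability at most $e^{-4\theta}=4\varepsilon^2\le\varepsilon/2$. Lemma 5(iii) gives $I_\pi(4,\varepsilon)\le\frac{23}7\mathrm{OPT}+\frac{144}7\Delta$. □

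For part (b), fix $\delta\in(0,1/4]$ and put
$$M=\lceil2/\delta\rceil,\quad t_m=\frac{1+2\delta}m,\quad\tau=t_M\le\delta,\quad\Lambda=\ln\frac8\varepsilon>4,\quad\theta=\frac\Lambda{1+4\delta}>2 .$$
For a bounded random variable $x_j$, define
$$u_j=x_j\mathbf 1\{x_j\le\tau\},\qquad\kappa_j=\frac1\theta\big(\ln\mathbb Ee^{\theta u_j}\big)^+,\qquad\ell_j=\sum_{m=1}^Me^{\Lambda/m}\,\mathbb P(x_j>t_m).$$
Here $\kappa_j$ accounts for small fluctuations and $\ell_j$ for larger overruns. Note that $u_j\le x_j$. Below, $K$ denotes constants that depend only on $\delta$ and may change from line to line.

**Lemma 6.** *Let $x_j\le4$, $j\in B$, be independent and bounded with mean zero. Suppose*
$$\mathbb P\Big(\sum_{j\in B}x_j>1+\delta\Big)\le\varepsilon,\qquad\mathbb E\,2^{\sum_{j\in B}x_j}\le8. \tag{8}$$
*Then $\sum_{j\in B}(\kappa_j+\min\{1,\ell_j\})\le K$.*

*Proof.* Feige (2006) proved that independent non-negative $\xi_j$ with means at most 1 satisfy
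$$\mathbb P\Big(\sum\xi_j<\sum\mathbb E\xi_j+\gamma\Big)\ge\min\Big\{\frac{\gamma}{1+\gamma},\frac1{13}\Big\}\qquad\text{for all }\gamma>0.$$
Taking $\xi_j=1-x_j/4$, we obtain $c=c(\delta)\in(0,1)$ with
$$\mathbb P\Big(\sum_{j\in U}x_j>-\delta/M\Big)\ge c\qquad\text{for all }U\subseteq B. \tag{9}$$
Choose $\varepsilon_0=\varepsilon_0(\delta)>0$ such that every $\varepsilon\le\varepsilon_0$ satisfies $3\varepsilon^{1/M}\le c^2$ and $e^{\theta(1+3\delta)}\varepsilon/c\le1/2$. This is possible because $e^{\theta(1+3\delta)}=(8/\varepsilon)^{(1+3\delta)/(1+4\delta)}$.

*Case 1: $\varepsilon>\varepsilon_0$.* Then $\Lambda,\theta\le K$. Let $f(x)=2^x-1-x\ln2$. This function is positive for $x\ne0$, quadratic near 0, and asymptotically linear as $x\to-\infty$. Hence both $e^{\theta x}-1-\theta x$ and $\mathbf 1\{x>\tau\}$ are at most $Kf(x)$ for $x\le4$. It follows that $\kappa_j+\ell_j\le K\,\mathbb Ef(x_j)$. Finally,
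$$\sum_j\mathbb Ef(x_j)\le\prod_j(1+\mathbb Ef(x_j))=\mathbb E\,2^{\sum_jx_j}\le8 .$$

*Case 2: $\varepsilon\le\varepsilon_0$.* We first bound the $\ell_j$. Fix $m\le M$, and let $q_j=\mathbb P(x_j>t_m)$ and $\lambda=3\varepsilon^{1/m}/c^2\le1$. Suppose $U\subseteq B$ has $q:=\sum_{j\in U}q_j\ge\lambda$. Let $X$ count the $j\in U$ for which $x_j>t_m$ and the other variables in $U$ sum to more than $-\delta/M$. Then $\mathbb EX\ge cq$ by (9), and $\mathbb EX^2\le q+q^2$. By Cauchy–Schwarz,
$$\mathbb P\Big(\sum_{j\in U}x_j>t_m-\delta/M\Big)\ge\mathbb P(X>0)\ge\frac{c^2q}{1+q}\ge\frac{c^2\lambda}2>\varepsilon^{1/m}.$$
If $B$ could be partitioned into $m$ such sets, its sum would exceed $mt_m-\delta=1+\delta$ with probability greater than $\varepsilon$. This contradicts (8).

A greedy procedure finds such a partition whenever $\sum_j\min\{1,q_j/\lambda\}\ge2m$, since each of the first $m-1$ sets uses less than 2 of this sum. The sum is therefore less than $2m$. As $e^{\Lambda/m}q_j\le(24/c^2)\,q_j/\lambda$, summing over $m$ gives $\sum_j\min\{1,\ell_j\}\le K$.

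We next bound the $\kappa_j$. Order $B$ arbitrarily and fix a position in the queue with increments $x_j$. If the queue exceeds $1+2\delta$ there, consider the shortest suffix whose sum does so. The remaining variables of $B$ are independent of the event that a given suffix is the shortest one. By (9), they sum to more than $-\delta$ with probability at least $c$. By (8), the queue therefore exceeds $1+2\delta$ with probability at most $\varepsilon/c$.

The same bound holds for the queue with the smaller increments $u_j\le\delta$. By Lemma 2, that queue exceeds $i(1+3\delta)$ with probability at most $(\varepsilon/c)^i$ for each integer $i\ge0$. The choice of $\varepsilon_0$ gives $\mathbb Ee^{\theta\sum_ju_j}\le2e^{\theta(1+3\delta)}$, and hence
$$\sum_j\theta^{-1}\ln\mathbb Ee^{\theta u_j}\le3 .$$
By Jensen's inequality, each term is at least $\mathbb Eu_j\ge-4\,\mathbb P(x_j>\tau)\ge-4\min\{1,\ell_j\}$. The positive parts $\kappa_j$ therefore sum to at most $K$. □

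*Proof of Theorem 4(b).* We may assume $\rho\le4$. Choose $\delta\in(0,1/4]$ with $(1+4\delta)h\le\rho$. Put $s_j=-\mathbb Ez_j$ and $x_j=z_j+s_j$.

*Step 1: Cutting the optimal sequence into blocks.* By Lemma 5(ii) with exponent $\ln 2$, every consecutive set $B$ has $\mathbb E\,2^{\sum_Bz_j}\le4$. Jensen's inequality gives $\sum_Bs_j\ge-2$.

Scan the optimal sequence and close a group as soon as its $s_j$ sum to more than $\delta$. By Lemma 5(i), the number $N$ of closed groups is at most $(J+2)/\delta$. Remove the last customer from each closed group. Together with the final unclosed group, this leaves at most $N+1$ consecutive *blocks*.

Within a block, every prefix sum of the $s_j$ lies in $[-2,\delta]$. Hence $x_j\le3+\delta\le4$. Moreover, $\sum_Bx_j\le\sum_Bz_j+\delta$, and $\sum_Bz_j$ is at most the wait that follows $B$. So each block satisfies (8), and Lemma 6 applies.

*Step 2: Choosing the $b_j$.* Set $b_j=1$ for removed customers, and $b_j=4-s_j$ for block customers with $\ell_j>1$. For both kinds, $z_j-b_j\le0$. Call the other customers *regular* and set $b_j=\kappa_j+7\ell_j-s_j$. Their increments are $x_j-\kappa_j-7\ell_j$. By Step 1 and Lemma 6,
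$$\sum_jb_j\le K(N+1)\le KJ .$$
It remains to verify the hypothesis of Lemma 5(iii).

*Step 3: Harmonic weights.* For $x>\tau$, let $\psi(x)=1/m$, where $m$ is the smallest index with $x>t_m$. For $x\le\tau$, let $\psi(x)=0$. Since $u_j=0$ whenever $\psi(x_j)>0$,
$$\mathbb Ee^{\Lambda\psi(x_j)}\le1+\ell_j\le e^{\ell_j},\qquad\mathbb Ee^{\theta u_j+\Lambda\psi(x_j)}\le e^{\theta\kappa_j}+\ell_j\le e^{\theta\kappa_j+\ell_j}.$$
Fix a position in $\pi$. For a suffix ending there, let $U$ be its set of regular customers, and put
$$\alpha=\frac1{1+4\delta}\sum_{j\in U}(u_j-\kappa_j),\qquad g=\sum_{j\in U}\psi(x_j),\qquad L=\sum_{j\in U}\ell_j .$$
Apply Ville's inequality to $\Lambda g-L$ and to $\Lambda(\alpha+g)-L$, each at level $\ln(4/\varepsilon)=\Lambda-\ln2$. With probability at least $1-\varepsilon/2$, all suffixes satisfy
$$\alpha^++g<1+(L-\ln2)/\Lambda. \tag{10}$$
The sum of the increments over the suffix is at most
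$$Y=(1+4\delta)\,\alpha^++\sum_{j\in U:\,x_j>\tau}x_j-7L .$$
We show that (10) implies $Y\le\rho$.

Suppose $L>\ln2$. Every $x_j>\tau$ satisfies $x_j\le4\psi(x_j)$. Hence $Y\le4(1+L/\Lambda)-7L\le4-6L<0$.

Suppose $L\le\ln2$. Then $\alpha^++g<1$. Every $j\in U$ with $x_j>\tau$ therefore has $\psi(x_j)=1/m_j$ with $m_j\ge2$, and $x_j\le(1+2\delta)/(m_j-1)$. Append $\lfloor\alpha^+m\rfloor$ copies of a large integer $m$ to the list of the $m_j$. The reciprocals still sum to less than 1. Letting $m\to\infty$ in (3) gives
$$\alpha^++\sum_j\frac1{m_j-1}\le h .$$
Thus $Y\le(1+4\delta)h\le\rho$.

Lemma 5(iii) now yields $I_\pi(\rho,\varepsilon)\le K(\mathrm{OPT}+\Delta)$. □

*Proof of Theorem 4(c).* Let $W=D=1$. By (3), there are integers $m_1,\dots,m_\nu\ge2$ with $\sum_i1/m_i<1$ and $\zeta:=\sum_i1/(m_i-1)-\rho>0$. For each $i$, take $N$ customers whose service time is $1/(m_i-1)$ with probability $q_i=(\varepsilon/\nu)^{1/m_i}/N$, and 0 otherwise. Given $N$, choose $\varepsilon\le1/8$ so small that $\prod_iq_i>\varepsilon$. This is possible because $\sum_i1/m_i<1$.

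Book all customers of type $i$ at time $i-1$. Nobody waits longer than 1 unless some type $i$ has at least $m_i$ positive service times. This has probability at most $\sum_i(Nq_i)^{m_i}=\varepsilon$. Hence $\mathrm{OPT}(1,\varepsilon)\le\nu-1$.

Let $\pi$ consist of $N$ rounds, each with one customer of every type. With probability greater than $\varepsilon$, a given round brings work $\rho+\zeta$. Under the guarantee $(\rho,\varepsilon)$, the first appointments of consecutive rounds must therefore be at least $\zeta$ apart. By (1), $I_\pi(\rho,\varepsilon)\ge(N-1)\zeta-\nu$. This is unbounded in $N$, while $\mathrm{OPT}(1,\varepsilon)+\Delta\le\nu$. □

### A.4. Hardness of Approximation

*Proof of Theorem 1.* We use two results on graphs with $k$ vertices. The chromatic number $\chi$ and the fractional chromatic number $\chi_f$ satisfy $\chi\le(1+\ln k)\chi_f$ (Lovász 1975). For every $\gamma>0$, approximating $\chi$ within $k^{1-\gamma}$ is $\mathcal{NP}$-hard (Zuckerman 2007).

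*Construction.* Given a graph on $[k]$ with $k\ge2$, call two vertices *related* if they are equal or adjacent. Let $d_l=(2k^2)^l$ for $l=0,\dots,k$, and let $T=k^2d_k$. Type $j$ has $T/d_j$ customers. With $n$ the total number of customers, let $Q=3d_k(n+1)^{k+2}$.

Type $j$ has the mean guarantee $Q^{-j}$. Its service time equals $d_l$ with probability $Q^{-l}$ for each $l$ related to $j$, and equals 0 otherwise. This case mix has polynomial encoding length, and $\Delta=d_k$.

*Lower bound.* Consider a feasible schedule with non-negative appointment times. Suppose customer $c$ is served before customer $c'$, that $c'$ has type $j$, and that their types are related. Then
$$Q^{-j}\ge\mathbb Ew_{c'}\ge Q^{-j}(A_c+d_j-A_{c'}),$$
so $A_{c'}-A_c\ge d_j-1\ge d_j/2$.

Give each customer of type $j$ the open interval of length $d_j/2$ that ends at the appointment. Intervals of distinct customers with related types are disjoint. The types covering any point in time therefore form an independent set, and each type covers a total length of $T/2$. This defines a fractional coloring and shows that $\max_cA_c+d_k/2\ge\chi_fT/2$. Since $\sum_c\mu_c\le2nd_k/Q\le1$, the bound (1) gives $\mathrm{OPT}\ge\chi_fT/4$.

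*Upper bound.* Take a coloring with $\chi$ colors. Give color $s\in\{0,\dots,\chi-1\}$ the session $[3sT,3sT+2T)$. The candidate times for type $j$ are the $2T/d_j$ multiples of $d_j$ in the session of its color. For every $l>j$, discard the candidates in $(id_l-kd_{l-1},\,id_l]$ for all integers $i$. Each $l$ discards a fraction $1/(2k)$ of the candidates, so at least $T/d_j$ remain.

Book the customers of type $j$ at distinct remaining times, and serve all customers in order of time. For a customer of type $j$:

- Every earlier appointment is at least $kd_{j-1}$ earlier. For lower types this follows from the discarding, and for all other types from divisibility by $d_j$.
- Every earlier appointment of a related type is at least $d_j$ earlier. It has the same type or lies in an earlier session.

Say that a customer has *level* $l\ge1$ if the realized service time is $d_l$, and level 0 if it is zero. Suppose the levels of all customers sum to at most $j$. Then either one customer has level $j$ and there is no other work, or the total work is at most $kd_{j-1}$. In both cases, no customer of type $j$ waits.

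Let $z=Q/(n+1)$. Each customer satisfies $\mathbb Ez^{\text{level}}\le1+\sum_{l\ge1}(n+1)^{-l}=1+1/n$. By Markov's inequality, the levels sum to more than $j$ with probability at most
$$3z^{-(j+1)}\le\frac{Q^{-j}}{(n+1)\,d_k}.$$
No wait exceeds $nd_k$, so all guarantees hold. By (1), $\mathrm{OPT}\le3\chi T$.

*Conclusion.* We may assume $\delta<1$. Since $k^2\Delta=T$, a number $V$ as in the theorem satisfies
$$\chi\ \le\ \frac{4(1+\ln k)\,V}{T}\ \le\ 4(1+\ln k)\,(3k^{1-\delta}+1)\,\chi .$$
For large $k$, this approximates $\chi$ within $k^{1-\delta/2}$, which implies $\mathcal P=\mathcal{NP}$. □
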